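# Exact Generalization Laws for Overparameterized Neural Networks on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A very wide neural network predicts like a kernel machine, but this alone does not say how well it generalizes. Known uniform bounds hide constants that depend on dimension and depth, and known exact formulas need features that concentrate like Gaussian vectors. We treat an arbitrary bounded kernel and an arbitrary input distribution. We prove that the worst case error at a typical test point is given by a deterministic fixed point equation, up to an absolute constant factor in the sample size. This needs no further assumption and includes interpolation. We then identify one deterministic number, the coherence, which decides whether the equation is asymptotically exact. When the coherence vanishes, the constant factor tends to one. Otherwise, at a fixed ridge, no deterministic function approximates the worst case error. The coherence also controls, from both sides, the gap between the information gain and an explicit formula. For a positive ridge and uniformly small coherence, we obtain the mean squared error at every test point. On the hypersphere $\mathbb S^{d-1}$, every rotationally invariant kernel has coherence $O(1/n+1/d)$. The results therefore cover neural kernels of any depth and smoothness, with no relation between the sample size $n$ and $d$.

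## 1 Introduction

Networks with far more parameters than data points often predict well, and the best understood explanation goes through kernels. As the width grows, gradient based training becomes regression with the neural tangent (NT) kernel (Jacot et al., 2018). Vakili et al. (2021) used this to bound the error $|f(x)-\hat f_n(x)|$ over a hypersphere. They control the error by a posterior standard deviation $\sigma_n(x)$, control that by the information gain, and control the information gain by the eigenvalues. The outcome is a rate in $n$ for greedily collected data, with constants that depend on dimension and depth.

This leaves the underlying question open: for a given network and a given data distribution, how large are these quantities? A widely used formula from statistical physics answers in terms of the eigenvalues (Sollich, 1999; Bordelon et al., 2020; Simon et al., 2023). Its proofs assume strong concentration of the features, or a special distribution with $n$ polynomial in $d$. Some assumption is needed, because two problems with the same eigenvalues can have different errors (Section 3.2). We ask what replaces this formula for general data, and exactly when a deterministic formula exists.

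### 1.1 Contributions

We work with a function $\bar S(x)$, an effective ridge that depends on the input. Its equation was derived heuristically by Malzahn and Opper (2002). From it we define a coherence $\chi\in[0,1]$, and a uniform version $\chi_\infty$.

Our main result is that $\bar S(x)$ describes the worst case error for every bounded kernel, distribution and ridge (Theorem 3). At a fixed ridge, it does so exactly if and only if $\chi\to0$ (Corollary 1). The same condition is necessary and sufficient for a formula for the information gain (Theorem 2). The main tool is a coupling of the independent sample with a sample along which the posterior variance is a martingale.

We also determine the error for a given target (Theorem 4), and bound the coherence in broad settings (Theorem 1).

**Table 1.** Summary of the results. Here $\lambda$ is the ridge and $\Lambda=2+1/\lambda$. All constants are absolute.

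| Quantity | Condition | Accuracy of the formula |
|---|---|---|
| Worst case error, $\lambda\ge0$ | none | constant factor in $n$ |
| Worst case error, $\lambda\ge0$ | $\chi+1/n$ small | factor $1+O((\chi+1/n)^{1/32})$ in $n$ |
| Information gain per sample | none | gap between $c\chi^5-\log\Lambda/\sqrt n$ and $C\chi^{1/8}\log\Lambda$ |
| Error for a given target | $\chi_\infty+1/n$ small | relative error $\Lambda^C(\chi_\infty+1/n)^{1/12}$ |

## 2 Wide Networks as Kernel Models

Let $k(x,z)=\phi_x^\top\phi_z$ be a measurable kernel on a set $\mathcal X$, with a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. We normalize so that $k(x,x)\le1$. The main examples are the NT and random feature kernels of networks with activation $\max(0,u)^s$ and any depth, which we call neural kernels.

The inputs $x_1,x_2,\dots$ are independent with an arbitrary law $\mu$. The labels are $y_i=f(x_i)+\epsilon_i$. The noise terms have mean zero and variance $\tau^2$, and are independent of each other and of the inputs. In the kernel regime, training on $N$ examples with a penalty on the distance from initialization gives
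$$\hat f_N=\arg\min_{g\in\mathcal H}\ \sum_{i\le N}(y_i-g(x_i))^2+\lambda\|g\|_{\mathcal H}^2 .$$
Our $\lambda$ is the $\lambda^2$ of Vakili et al. (2021). Unless stated otherwise, $\lambda>0$. Define
$$\sigma_N^2(x)=\phi_x^\top\Big(I+\frac1\lambda\sum_{i\le N}\phi_{x_i}\phi_{x_i}^\top\Big)^{-1}\phi_x,\qquad S_N(x)=\lambda+\sigma_N^2(x).$$

We call $\sigma_N(x)$ the worst case error. When $\tau^2=\lambda$, its square is the largest mean squared error at $x$ over the unit ball of $\mathcal H$, given the inputs. In the limit $\lambda=0$ without noise, $\sigma_N(x)=\sup_{\|f\|_{\mathcal H}\le1}|f(x)-\hat f_N(x)|$.

## 3 The Coherence of the Neural Kernels

### 3.1 The Effective Ridge

Fix $n$, and consider the equations
$$\bar S(x)=\lambda+\phi_x^\top\bar C\phi_x,\qquad \bar C=\Big(I+n\int\frac{\phi_z\phi_z^\top}{\bar S(z)}\,d\mu(z)\Big)^{-1}.\tag{1}$$

**Proposition 1.** *Equation (1) has a unique measurable solution $\bar S:\mathcal X\to[\lambda,\lambda+1]$. It is nonincreasing in $n$ and nondecreasing in $\lambda$.*

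The proof is in Appendix B. Write $\bar k(x,z)=\phi_x^\top\bar C\phi_z$ and $\bar\sigma^2(x)=\bar k(x,x)$.

Suppose $k$ is rotationally invariant and $\mu$ is uniform on the hypersphere. Then $\bar S$ is constant, by uniqueness. With $\lambda_i$ the Mercer eigenvalues, (1) becomes the usual eigenvalue equation
$$\frac{n\lambda}{\bar S}+\sum_iL_i=n,\qquad L_i=\frac{n\lambda_i}{n\lambda_i+\bar S}.\tag{2}$$

### 3.2 Coherence: a Measure of Locality

Define
$$\rho(x,z)=\frac{\bar k(x,z)}{\sqrt{\bar S(x)\bar S(z)}},\qquad \chi(x)=n\int\rho(x,z)^4\,d\mu(z).$$
The *coherence* is $\chi=\int\chi(x)\,d\mu(x)$, and $\chi_\infty=\sup_x\chi(x)$. We always have $|\rho|\le1$ and $n\int\rho(x,z)^2d\mu(z)\le1$, so $\chi(x)\le1$. It is small when the sample is unlikely to contain a point noticeably correlated with $x$.

For example, take the linear kernel on $\mathbb R^N$, with $n<N$ and $\lambda\downarrow0$. Let $\mu$ be uniform either on the unit sphere or on the $N$ basis vectors. The eigenvalues agree, and $\bar S=1-n/N$ in both cases. On the sphere, $\chi\le3/N$ and $\sigma_n^2(x)$ concentrates at $\bar S$. On the basis vectors, $\chi=n/N$ and $\sigma_n^2(x)$ is either $0$ or $1$.

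### 3.3 Bounding the Coherence

**Theorem 1.**

*(a) Let $\mu$ be uniform on $\mathbb S^{d-1}$, with $d\ge5$. For every continuous rotationally invariant kernel and all $n,\lambda$,*
$$\chi_\infty\le\frac1n+\frac{1200}{d-3}.$$

*(b) Let $\mathcal X\subset\mathbb R^d$ and $\|\phi_x-\phi_z\|_{\mathcal H}^2\le L|x-z|$. Let $\mu$ be a mixture with weights at least $\pi$. Suppose each component satisfies $\operatorname{Var}F\le c_P\,\mathbb E|\nabla F|^2$ for Lipschitz $F$. Then*
$$\chi_\infty\le5\Big(\frac{c_PL^2}{\lambda^2}+\frac1{n\pi}\Big)^{1/4}.$$

*(c) For every kernel and distribution, the coherences at $n=1,2,4,8,\dots$ sum to at most $2\log\Lambda$.*

*Proof Sketch.* Parts (a) and (b) apply a Poincaré inequality to $\rho(x,\cdot)$. In (a), positive definiteness alone supplies the needed smoothness. For (c), doubling $n$ shrinks $\bar S(x)$ by a fraction at least $\chi(x)/2$. See Appendix B. $\square$

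Neural kernels satisfy the condition in (b), with $L$ independent of $d$, by the endpoint expansions of Vakili et al. (2021). Any $1$-Lipschitz image of $\mathcal N(0,I_d/d)$ has $c_P\le1/d$. So (b) covers mixtures of many such classes, with no knowledge of the eigenfunctions.

## 4 Information Gain of a Random Dataset

The information gain is $\mathcal I_n=\frac12\log\det(I+\mathbf K_n/\lambda)$, where $\mathbf K_n$ is the kernel matrix. Let $\psi(r)=r-1-\log r$, and set
$$\bar{\mathcal I}=\frac12\log\det\bar C^{-1}+\frac n2\int\psi\big(\lambda/\bar S\big)\,d\mu .$$

**Theorem 2.** *For every kernel, distribution, $n$ and $\lambda>0$,*
$$2^{-13}\chi^5-\frac{\log\Lambda}{2\sqrt n}\ \le\ \frac{\bar{\mathcal I}-\mathbb E\,\mathcal I_n}{n}\ \le\ C\chi^{1/8}\log\Lambda .$$

*Proof Sketch.* We gradually replace the integral in (1) by data. For $s\in[0,1]$ and a finite multiset $X$, let
$$r_x(s,X)=\frac1{\bar S(x)}\Big[\lambda+\phi_x^\top\Big(I+(1-s)n\int\frac{\phi_z\phi_z^\top}{\bar S(z)}d\mu(z)+\frac1\lambda\sum_{z\in X}\phi_z\phi_z^\top\Big)^{-1}\phi_x\Big].$$
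Let $X_s$ be a Poisson process with intensity $sn\mu$. For a Poisson sample, the gap in the theorem is exactly half the average of $\psi(r_x(s,X_s))$. One strongly correlated training point pushes $r_x$ below one, which gives the lower bound. The upper bound comes from the following lemma, whose constant does not involve $\lambda$.

**Lemma 1.** *For $0\le s<1$,*
$$\Delta_s:=\mathbb E\int|r_x(s,X_s)-1|\,d\mu(x)\le\frac{2\chi^{1/4}}{(1-s)^2}.$$

The lemma is proved in Appendix C, and the theorem in Appendix D. $\square$

## 5 Exact Laws for the Generalization Error

### 5.1 The Worst Case Error

The next theorem allows $\lambda=0$. In that case $\bar S$ denotes its limit as $\lambda\downarrow0$, and $\chi$ its lower limit.

**Theorem 3.** *Let $\lambda\ge0$ and $\delta\in(0,1)$, and let $x\sim\mu$ be independent of the data. With probability at least $1-\delta$,*
$$S_{\lceil Kn\rceil}(x)\le(1+\delta)\bar S(x)\qquad\text{and}\qquad S_{\lfloor n/K\rfloor}(x)\ge(1-\delta)\bar S(x),$$
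*in each of the following cases.*

*(a) $K=19/\delta^2$, with no assumption.*

*(b) $K=1+\delta$, provided $\chi+1/n<c\,\delta^{32}$, where $c>0$ is an absolute constant.*

*Proof Sketch.* Dropping the integral from $r_x(s,X_s)$ only increases it, which gives the second inequality. For the first, a batch of fresh points can stand in for the integral at most test points. Part (a) uses $s=0$. Part (b) uses Lemma 1 with $s$ close to one. See Appendix E. $\square$

In (a), the second inequality holds for any dataset of size at most $n/K$ chosen independently of $x$. So, at most test points, no way of collecting data improves on independent sampling by more than a constant factor in the sample size.

**Corollary 1.** *Consider any sequence of kernels, distributions and ridges, with $n\to\infty$ and $\Lambda$ bounded. Let $x\sim\mu$. The following are equivalent.*

1. *$\chi\to0$.*
2. *$S_n(x)/\bar S(x)\to1$ in probability.*
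3. *There are deterministic functions $T_n$ with $S_n(x)/T_n(x)\to1$ in probability.*
4. *$\mathbb E\,\mathcal I_n=\bar{\mathcal I}+o(n)$.*

The proof is in Appendix G. In particular, the eigenvalue equation (2) predicts $S_n(x)$ correctly if and only if $\chi\to0$ and its solution asymptotically agrees with $\bar S(x)$ at most $x$.

### 5.2 The Error for a Given Target

For $f\in L^2(\mu)$, let $\bar f$ minimize $\|g\|_{\mathcal H}^2+n\int(f-g)^2/\bar S\,d\mu$. Let $\mathcal E$ be the unique integrable solution of the linear equation
$$\mathcal E(x)=(f(x)-\bar f(x))^2+n\int\frac{\bar k(x,z)^2}{\bar S(z)^2}\big(\mathcal E(z)+\tau^2\big)\,d\mu(z).\tag{3}$$

**Theorem 4.** *There is an absolute constant $C$ such that the following holds whenever $\delta:=\Lambda^C(\chi_\infty+1/n)^{1/12}\le1$.*

*(a) For every $x\in\mathcal X$, we have $\mathbb E|\sigma_n^2(x)-\bar\sigma^2(x)|\le\delta\bar\sigma^2(x)$. If $\|f\|_{\mathcal H}\le B$, then for every $x\in\mathcal X$,*
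$$\big|\mathbb E(f(x)-\hat f_n(x))^2-\mathcal E(x)\big|\le\delta\,(B^2+\tau^2/\lambda)\,\bar\sigma^2(x).$$

*(b) For every $f\in L^2(\mu)$,*
$$\int\big|\mathbb E(f(x)-\hat f_n(x))^2-\mathcal E(x)\big|\,d\mu(x)\le\delta\int\mathcal E\,d\mu .$$

*Proof Sketch.* Small coherence makes the influence of each training point small. This lets us compute the expected minimum of a perturbed training objective. The error is the derivative of that minimum in the perturbation. See Appendix F. $\square$

On the hypersphere, Theorems 1(a) and 4(b) give an explicit statement. Let $f_i$ be the coefficients of $f$ in spherical harmonics, and let $D=\sum_iL_i^2$. Then
$$\mathbb E\|f-\hat f_n\|_{L^2}^2=(1\pm\delta)\,\frac{n\sum_i(1-L_i)^2f_i^2+\tau^2D}{n-D},\qquad\delta=\Lambda^C\Big(\frac1n+\frac1d\Big)^{1/12},$$
whenever $\delta\le1$. This holds for every target and every continuous rotationally invariant kernel. The depth and the activation may vary with $n$ and $d$ in any way. By symmetry, Theorem 3 also holds there at each fixed $x$.

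**Remark 1.** The dependence on $\lambda$ in Theorem 4 cannot be removed. Let $x=(i,v)$ be uniform on $\{1,\dots,\lceil n^{3/2}\rceil\}\times\{\pm1\}$. Take $k=\frac12\mathbf 1\{i=i'\}+n^{-2}vv'$, $f(x)=v$ and $\tau=0$. Let $\lambda\downarrow0$ and then $n\to\infty$. Equation (2) gives $\bar S\to\frac12$ and $\chi_\infty\le D/n\to0$, and (3) predicts an error tending to one. But with high probability the sample contains both $(i,1)$ and $(i,-1)$ for some $i$, and then the interpolant equals $f$.

## 6 Discussion

The eigenvalue formula has been proved for linear models with independent or concentrated coordinates (Hastie et al., 2022; Cheng and Montanari, 2024), and on the hypersphere with $n$ polynomial in $d$ (Xiao et al., 2022). Recent work treats other spectral filters (Cheng, 2026) and anisotropic data in the polynomial regime (Rizzi et al., 2026). The closest general result is that of Misiakiewicz and Saeed (2024), which assumes concentration of quadratic forms in the features. Where it applies, it has a better rate than Theorem 4 and can allow $\lambda=0$. Such assumptions make $\bar S$ nearly constant, and they are only sufficient.

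Barzilai and Shamir (2024) give upper bounds under much weaker assumptions, and observe that Gaussian predictions can be too optimistic. Yaskov (2016) characterizes the Marchenko–Pastur law through concentration of quadratic forms. To our knowledge, Theorems 2 and 3 and Corollary 1 are the first results that establish (1) for arbitrary bounded kernels and distributions, with a deterministic criterion that is both necessary and sufficient.

Several ideas in the proofs have earlier sources. The identity behind Theorem 2 follows the interpolation method of Guerra (2003). Sampling in proportion to the posterior variance, as in Lemma 1, is the rule of randomly pivoted Cholesky (Chen et al., 2025). Dereziński et al. (2020) obtained exact formulas by replacing an independent sample with a determinantal one. Our exchangeability arguments build on Cohen et al. (2015) and Mourtada and Rosasco (2022). The data model in Theorem 1(b) is similar to that of Bubeck and Sellke (2021).

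The results have limits. They concern the kernel regime, and the exponents are not optimized. Theorem 4(a) bounds the mean squared error at every $x$, not the supremum of the error for one dataset. Necessity of small coherence is proved for the worst case error and the information gain, not for each individual target.

## References

- D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. ICML, 2024.
- S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. Ann. Probab., 1999.
- B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. ICML, 2020.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
- Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky. Comm. Pure Appl. Math., 2025.
- C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.
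- C. Cheng, A. Montanari. Dimension free ridge regression. Ann. Statist., 2024.
- M. Cohen et al. Uniform sampling for matrix approximation. ITCS, 2015.
- M. Dereziński, F. Liang, M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. NeurIPS, 2020.
- F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. Comm. Math. Phys., 2003.
- T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Ann. Statist., 2022.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.
- D. Malzahn, M. Opper. A variational approach to learning curves. NIPS 14, 2002.
- T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938, 2024.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. C. R. Math., 2022.
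- L. Rizzi, A. Wortsman Zurich, B. Loureiro. Learning between the peaks. arXiv:2608.28564, 2026.
- J. Simon, M. Dickens, D. Karkada, M. DeWeese. The eigenlearning framework. TMLR, 2023.
- P. Sollich. Learning curves for Gaussian processes. NIPS 11, 1999.
- S. Vakili, M. Bromberg, J. Garcia, D. Shiu, A. Bernacchia. Uniform generalization bounds for overparameterized neural networks. arXiv:2109.06099, 2021.
- L. Xiao, H. Hu, T. Misiakiewicz, Y. Lu, J. Pennington. Precise learning curves and higher-order scalings for dot-product kernel regression. NeurIPS, 2022.
- P. Yaskov. Necessary and sufficient conditions for the Marchenko–Pastur theorem. Electron. Commun. Probab., 2016.

## Appendix A: Notation and Basic Facts

Let $m=n\mu$. We write $\|\cdot\|_m$ for the norm of $L^2(m)$ and $|h|$ for the norm of $\mathcal H$. Put
$$w_x=\lambda/\bar S(x)\in[1/\Lambda,1],\qquad u_x=\bar C^{1/2}\phi_x/\sqrt{\bar S(x)} .$$
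Then $\rho(x,z)=u_x^\top u_z$, and (1) says
$$|u_x|^2=1-w_x,\qquad P:=\int u_zu_z^\top\,dm=I-\bar C\preceq I.\tag{4}$$
Hence $\|u^\top h\|_m\le|h|$ for $h\in\mathcal H$, and $|\int a\,u\,dm|\le\|a\|_m$ for $a\in L^2(m)$.

Let $M$ be the integral operator with kernel $\rho^2$ with respect to $m$. The kernel is symmetric and its row integrals are at most $1-w_x$. So $M$ has norm at most $1-1/\Lambda$ on $L^1(m)$, on $L^2(m)$ and on bounded functions. Thus (3) has the unique solution
$$\mathcal E/\bar S=(I-M)^{-1}\big(b^2+\tau^2\lambda^{-1}Mw\big),\qquad b=(f-\bar f)/\sqrt{\bar S}.\tag{5}$$

Define
$$R(s,X)=\Big(I-sP+\sum_{z\in X}\frac{u_zu_z^\top}{w_z}\Big)^{-1},\qquad G_{xz}=u_x^\top Ru_z .$$
Then $r_x(s,X)=w_x+G_{xx}$. This quantity lies in $[1/\Lambda,\Lambda]$, increases with $s$ and decreases with $X$. Also $r_x(0,\emptyset)=1$ and $r_x(1,\{x_1,\dots,x_N\})=S_N(x)/\bar S(x)$.

Adding a point $z$ to $X$ multiplies $\det R^{-1}$ by $r_z/w_z$, and replaces $R$ by
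$$R-Ru_zu_z^\top R/r_z.\tag{6}$$
For $s<1$ we have $R^{-1}\succeq(1-s)I\succeq(1-s)P$. Therefore
$$\|R\|\le\frac1{1-s},\qquad r_x\le\frac1{1-s},\qquad\int G_{xz}^2\,dm(x)\le\frac{r_z}{1-s}.\tag{7}$$
By (6) and (7),
$$\text{adding one point lowers }\int r_x\,d\mu\text{ by at most }\frac1{n(1-s)}.\tag{8}$$
For $s\le s'<1$ we have $I-s'P\succeq\frac{1-s'}{1-s}(I-sP)$, so
$$r_x(s',X)\le\frac{1-s}{1-s'}\,r_x(s,X).\tag{9}$$

**Lemma 2.** *(i) If $aI\preceq A\preceq a'I$ with $a\ge0$, then*
$$a^4n\chi\le\iint(u_x^\top Au_z)^4\,dm\,dm\le a'^4n\chi.$$
*(ii) For every $h\in\mathcal H$, we have $\int(u^\top h)^4dm\le\chi_\infty^{1/3}|h|^4$.*

*Proof.* (i) Let $Q=\int(u\otimes u)(u\otimes u)^\top dm$ and $A_2=A\otimes A$. The double integral equals $\operatorname{tr}(A_2QA_2Q)$, and $\operatorname{tr}Q^2=n\chi$. Apply $a^2I\preceq A_2\preceq a'^2I$ to each factor $A_2$ in turn.

(ii) The operator $\int u^{\otimes4}(u^{\otimes4})^\top dm$ has the same norm as the integral operator with kernel $\rho^4$. By Schur's test this norm is at most $\chi_\infty$. So $\int(u^\top h)^8dm\le\chi_\infty|h|^8$. Combine this with $\int(u^\top h)^2dm\le|h|^2$ by Hölder's inequality. $\square$

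## Appendix B: Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Write (1) as $\bar S=T\bar S$. The map $T$ preserves order. Its iterates from the constant $\lambda+1$ decrease to a fixed point, by dominated convergence. Each iterate is monotone in $n$ and $\lambda$ as claimed.

Suppose $S,S'$ are fixed points with $a=\sup S/S'>1$. Then $S-\lambda\le T(aS')-\lambda\le a(S'-\lambda)$. So $S/S'\le a-(a-1)/\Lambda$ everywhere, a contradiction. $\square$

**Theorem 1(a).** Since $\bar S$ is constant, $\rho(x,z)=\sum_\ell a_\ell P_\ell(t)$ with $t=x^\top z$, $a_\ell\ge0$ and $\sum a_\ell\le1$. Here $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$. We first show that
$$|(1-t^2)P_\ell'(t)|\le5.\tag{10}$$

Laplace's formula states that $P_\ell(t)=\mathbb EZ^\ell$, where $Z=t+i\sqrt{1-t^2}\,v$ and $v$ has density $p(v)\propto(1-v^2)^{(d-4)/2}$ on $[-1,1]$. We have $(1-t^2)\partial_tZ=(1-t^2)-tv\,\partial_vZ$. So, for $\ell\ge1$,
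$$(1-t^2)P_\ell'(t)=\ell(1-t^2)\,\mathbb EZ^{\ell-1}-t\,\mathbb E\big[v\,\partial_vZ^\ell\big].$$
Note that $|Z|^2=1-(1-t^2)(1-v^2)\le1$. Integration by parts bounds the last expectation by $\int p+\int|vp'|=2$. Also
$$\ell(1-t^2)|Z|^{\ell-1}\le1+\frac{2}{e(1-v^2)},\qquad\mathbb E\frac1{1-v^2}=\frac{d-3}{d-4}\le2.$$
This proves (10).

By (10), $\rho$ is a $5$-Lipschitz function of $\vartheta=\operatorname{artanh}t$. For $z\sim\mu$, the variable $\vartheta$ has a log-concave density proportional to $\cosh^{-(d-1)}\vartheta$, and $\mathbb E\vartheta^2\le\mathbb E\frac{t^2}{1-t^2}=\frac1{d-3}$. A log-concave law on the line satisfies the Poincaré inequality with constant $12$ times its variance (Bobkov, 1999). Applied to $\rho^2$, this gives
$$\mathbb E\rho^4\le(\mathbb E\rho^2)^2+\frac{1200}{d-3}\,\mathbb E\rho^2 .$$
Since $\mathbb E\rho^2\le1/n$, the claim follows.

**Theorem 1(b).** The map $h\mapsto h/\sqrt{\lambda+|h|^2}$ is $\lambda^{-1/2}$-Lipschitz. Hence $|\rho(x,z)-\rho(x,z')|^2\le(L/\lambda)|z-z'|$.

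Fix $x$ and $t\in(0,1]$. Let $A=\{|\rho(x,\cdot)|>2t\}$ and $A'=\{|\rho(x,\cdot)|\ge t\}$, so that $m(A')\le t^{-2}$. With $a=\lambda t^2/L$, the function $F=(1-\operatorname{dist}(\cdot,A)/a)_+$ and its gradient vanish outside $A'$. For each component $\mu_j$, the Poincaré inequality for $F$ gives
$$\mu_j(A)\le\mu_j(A')^2+c_Pa^{-2}\mu_j(A'),\qquad\text{where }\mu_j(A')\le\frac1{t^2n\pi}.$$
Let $\gamma=c_PL^2/\lambda^2+1/(n\pi)$. Summing over components gives $m(A)\le\gamma t^{-6}$. Thus $\chi(x)\le4t^2+\gamma t^{-6}$. Take $t=\gamma^{1/8}$ if $\gamma\le1$. Otherwise the claim is trivial.

**Theorem 1(c).** Let $\bar S'$ solve (1) at sample size $2n$. Since $\bar S'\le\bar S$,
$$\frac{\bar S'(x)}{\bar S(x)}\le w_x+u_x^\top(I+P)^{-1}u_x\le1-\tfrac12u_x^\top Pu_x\le e^{-\chi(x)/2}.$$
Multiply over $n=1,2,4,\dots$. The product of the left sides is at least $1/\Lambda$. Take logarithms and integrate over $x$. $\square$

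## Appendix C: Proof of Lemma 1

Take a Poisson process of triples $(z,t,v)$ on $\mathcal X\times[0,s]\times[0,\frac1{1-s}]$, with intensity $dm\,dt\,dv$. It has finitely many points. Let $X_s$ collect the $z$ with $v\le1$. Build a second sample $Y_t$ in order of time, accepting $z$ when $v\le r_z(t,Y_{t-})$. By (7), points are accepted at rate $r_z\,dm(z)$.

Write $R,G,r$ for the quantities at $(t,Y_t)$. Between acceptances,
$$\frac{dR}{dt}=RPR=\int Ru_zu_z^\top R\,dm(z).$$
By (6), this drift exactly compensates the jumps. So each $r_x$ is a bounded martingale started at $1$, with jumps $-G_{xz}^2/r_z$.

Put $q_z=\int G_{xz}^4\,dm(x)$. The martingale isometry gives
$$\frac d{dt}\,\mathbb E\int(r_x-1)^2d\mu(x)=\mathbb E\int\frac{q_z}{r_z}\,d\mu(z).$$
Since $G_{xz}^2\le r_xr_z$, (7) implies $q_z\le r_z^2/(1-t)^2$. Hence $q_z/r_z\le\sqrt{q_z}/(1-t)$. Lemma 2(i) gives $\int q_z\,d\mu\le\chi/(1-t)^4$. By Cauchy–Schwarz, the derivative is at most $\sqrt\chi/(1-t)^3$. Therefore, for all $t\le s$,
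$$\mathbb E\int|r_x(t,Y_t)-1|\,d\mu(x)\le\frac{\chi^{1/4}}{1-s}.\tag{11}$$

A triple enters exactly one of the two samples when $v$ lies between $1$ and $r_z$. By (11), the expected number of such triples is at most $n\chi^{1/4}/(1-s)$. Compare both samples with their union, using (8). This gives
$$\mathbb E\int|r_x(s,X_s)-r_x(s,Y_s)|\,d\mu(x)\le\frac{\chi^{1/4}}{(1-s)^2}.$$
Adding (11) proves the lemma. $\square$

## Appendix D: Proof of Theorem 2

**An exact identity.** Let $\mathcal I^\circ$ be the information gain of the Poisson sample $X_1$. Let $\Phi(s)=\mathbb E\log\det R(s,X_s)^{-1}$. Then $\Phi(0)=0$ and $\Phi(1)=2\,\mathbb E\mathcal I^\circ+\log\det\bar C$. Differentiating in both the intensity and the operator,
$$\Phi'(s)=\mathbb E\int\Big[\log\frac{r_z}{w_z}-(r_z-w_z)\Big]dm=\int\psi(w)\,dm-\mathbb E\int\psi(r)\,dm .$$
Hence
$$\frac{2(\bar{\mathcal I}-\mathbb E\mathcal I^\circ)}n=\Psi:=\int_0^1\mathbb E\int\psi\big(r_x(s,X_s)\big)\,d\mu(x)\,ds.\tag{12}$$

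The increments of $N\mapsto\mathbb E\mathcal I_N$ are $\frac12\mathbb E\log(S_N(x)/\lambda)$. They decrease and lie in $[0,\frac12\log\Lambda]$. So $0\le\mathbb E\mathcal I_n-\mathbb E\mathcal I^\circ\le\frac12\sqrt n\log\Lambda$. It remains to bound $\Psi$. If $\chi=0$, then $\Psi=0$ by Lemma 1, so assume $\chi>0$.

**Upper bound.** Let $\beta=\chi^{1/8}$. For $r\ge1/\Lambda$ we have $\psi(r)\le2|r-1|\log\Lambda$. By Lemma 1, the times $s\le1-\beta$ contribute at most $4\beta\log\Lambda$ to $\Psi$.

At $s=1-\beta$, Lemma 1 gives $\mathbb E\int r\,d\mu\le3$. For later $s$, (9) and monotonicity in $X$ give $\mathbb E\int r\,d\mu\le\min\{\Lambda,3\beta/(1-s)\}$. Since $\psi(r)\le r+\log\Lambda$, these times contribute at most $\beta+4\beta\log\Lambda$.

**Lower bound.** Let $t=\chi/4$ and $A_x=\{z:\rho(x,z)^2>2t\}$. By (4), $\chi(x)\le2t+\min\{1,m(A_x)\}$. So $\int\min\{1,m(A_x)\}\,d\mu\ge\chi/2$.

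For $s\le t$, the sample $X_s$ contains some $z\in A_x$ with probability at least $\frac s2\min\{1,m(A_x)\}$. On that event, (9) and (6) give
$$r_x(s,X_s)\le\frac{r_x(0,\{z\})}{1-s}=\frac{1-\rho(x,z)^2}{1-s}\le1-t,$$
so $\psi(r_x)\ge t^2/2$. Integrating over $s\le t$ gives $\Psi\ge t^4\chi/16=2^{-12}\chi^5$. $\square$

## Appendix E: Proof of Theorem 3

Assume $\lambda>0$. The case $\lambda=0$ follows by taking $\lambda\downarrow0$ along a sequence attaining the lower limit of $\chi$, and applying Fatou's lemma to the failure events.

**Replacing the integral by fresh points.** Fix $s<1$ and a multiset $X$. Draw independent points $z_1,\dots,z_N$ from $\mu$. Put $x=z_N$ and $X'=\{z_1,\dots,z_{N-1}\}$. Define
$$U=\sum_{j\le N}u_{z_j}u_{z_j}^\top,\qquad\Pi_1=R(1,X)^{-1}+U,\qquad\Pi_2=\Pi_1+(1-s)P .$$
Let $\varphi(a)=a/(1+a)$. The Sherman–Morrison formula and $w\le1$ give
$$u_x^\top\Pi_1^{-1}u_x\ge\varphi\big(G_{xx}(1,X\cup X')\big),\qquad u_x^\top\Pi_2^{-1}u_x\le\varphi\big(G_{xx}(s,X)\big).$$
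The operator $V=\Pi_1^{-1}-\Pi_2^{-1}$ is positive semidefinite, and $U\preceq\Pi_1$. By exchangeability,
$$N\,\mathbb E\,u_x^\top Vu_x=\mathbb E\operatorname{tr}UV\le\mathbb E\operatorname{tr}\Pi_1V=(1-s)\,\mathbb E\operatorname{tr}P\Pi_2^{-1}\le(1-s)\,n\int r_z(s,X)\,d\mu(z).$$

Suppose $r_x(s,X)\le1+\delta/2$ and $r_x(1,X\cup X')>1+\delta$. Then $u_x^\top Vu_x\ge\delta/18$, because $\varphi'\ge1/9$ on $[0,2]$. Take $X=X_s$ and apply Markov's inequality twice:
$$\Pr\big[r_x(1,X_s\cup X')>1+\delta\big]\le\frac{2\Delta_s}\delta+\frac{18(1-s)\,n\,(1+\Delta_s)}{N\delta}.\tag{13}$$

**Part (a).** Use (13) with $s=0$, where $\Delta_0=0$, and $N-1=\lceil Kn\rceil$. The first inequality fails with probability at most $18/(K\delta)$.

For any $X$ of size at most $n/K$, we have $r_x(1,X)\ge r_x(0,X)$. By (8), the nonnegative function $1-r_x(0,X)$ has mean at most $1/K$. So the second inequality fails with probability at most $1/(K\delta)$. The two failure probabilities sum to at most $\delta$.

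**Part (b).** Realize $X_s$, followed by $X'$, as an initial segment of the data sequence.

For the first inequality take $1-s=\delta^3/400$ and $N=\lceil\delta n/2\rceil$. By Chebyshev's inequality, $|X_s\cup X'|\le(1+\delta)n$ except with probability $4/(\delta^2n)$. Lemma 1 gives $\Delta_s\le Cc^{1/4}\delta^2$. For small $c$, (13) and monotonicity bound the failure probability by $\delta/2$.

For the second take $s=1-\delta/4$. Except with probability $16/(\delta^2n)$, we have $|X_s|\ge(1-\delta/2)n\ge n/K$. In that case $S_{\lfloor n/K\rfloor}(x)/\bar S(x)\ge r_x(s,X_s)$. The right side is below $1-\delta$ with probability at most $\Delta_s/\delta$. For small $c$, the total is again at most $\delta/2$. $\square$

## Appendix F: Proof of Theorem 4

In this appendix, $\lesssim$ and $O(\cdot)$ hide a fixed power of $\Lambda$. Let $\eta=\chi_\infty^{1/3}+1/n$. By taking $C$ large, we may assume that $n\ge8$ and that $\eta$ is below any required power of $1/\Lambda$.

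### F.1 A Perturbed Objective

Fix $b\in L^2(m)$, measurable $c,c':\mathcal X\to[0,1]$, and $\zeta\in[0,1]$. Put
$$p=1-\zeta c,\qquad1/\omega=1/w+\zeta c'/w^2 .$$
Then $\Lambda^{-3}\le\omega\le1$ and $\omega=w-\zeta c'+O(\zeta^2)$. A subscript $i$ denotes evaluation at $x_i$. For $N$ samples define
$$\mathcal J_\zeta(h)=|h|^2+\sum_{i\le N}\frac{e_i^2}{\omega_i}-\int p\,e^2\,dm,\qquad e_x=b_x-u_x^\top h .$$
Its quadratic part is $h^\top R^{-1}h$, where now
$$R^{-1}=R_N^{-1}=I-\int p\,uu^\top dm+\sum_i\frac{u_iu_i^\top}{\omega_i}\ \succeq\ \bar C+\sum_iu_iu_i^\top.\tag{14}$$
Let $G_{xz}=u_x^\top Ru_z$ and $r_x=\omega_x+G_{xx}$. Then $r_x\lesssim1$ and $1/r_x\lesssim1$. By (14), the matrix $[G_{ij}]_{i,j\le N}$ has operator norm at most one.

From now on, $h$ and $e$ refer to the minimizer, and $\mathcal J_\zeta^*$ to the minimum. Two choices of $b$ matter.

- Take $b$ as in (5) and $\zeta=0$. Substitute $g=\bar f+\bar C^{1/2}h$ and use the normal equation $\bar f=\int\phi\,(f-\bar f)/\bar S\,dm$. Then $\lambda\mathcal J_0$ is the noiseless training objective, up to an additive constant. So the noiseless prediction error is $\sqrt{\bar S}\,e$.
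- Take $b=u^\top\xi$ with $\xi\in\mathcal H$. Then $h=\xi-R\xi$, $e=u^\top R\xi$ and $\mathcal J_\zeta^*=|\xi|^2-\xi^\top R\xi$.

Suppose points $z\in Z$ are added to the sample, and mark the new quantities by $+$. The normal equations give
$$e_x=e_x^++\sum_{z\in Z}G_{xz}\,e_z^+/\omega_z.\tag{15}$$
For one added point, this says $e_z/r_z=e_z^+/\omega_z$.

### F.2 Moment Bounds

**Lemma 3.** *Let $|N-n|\le2$, and let $\xi$ be deterministic. With no assumption on the coherence,*

*(i) $\mathbb E\,\xi^\top R\xi\lesssim|\xi|^2$, and $\mathbb E\|e\|_m^2+\mathbb E\sum_ie_i^2\lesssim\|b\|_m^2$;*

*(ii) for $N=n$, $\ \mathbb E\iint c_xe_xG_{xz}c_ze_z\,dm\,dm\lesssim\|b\|_m^2$;*

*(iii) $\mathbb E|R\xi|^4\lesssim\mathbb E(\xi^\top R\xi)^2$.*

*Proof.* (i) Since $I=\bar C+P$, (14) gives
$$|R\xi|^2\le\xi^\top R\xi+\|u^\top R\xi\|_m^2.\tag{16}$$
Treat the integration variable as an extra sample point. By (15), exchangeability and (14),
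$$\mathbb E\|u^\top R_N\xi\|_m^2\lesssim\mathbb E\sum_{i\le N+1}(u_i^\top R_{N+1}\xi)^2\le\mathbb E\,\xi^\top R_{N+1}\xi\le\mathbb E\,\xi^\top R_N\xi .$$
So $\mathbb E\,\xi^\top R\xi\le|\xi|\,(\mathbb E|R\xi|^2)^{1/2}\lesssim|\xi|\,(\mathbb E\,\xi^\top R\xi)^{1/2}$. This proves the first claim.

Next, $h=R(\sum_iu_ib_i/\omega_i-\xi)$ with $\xi=\int p\,b\,u\,dm$, and $|\xi|\le\|b\|_m$. By (14),
$$\sum_i(u_i^\top h)^2\le2\sum_ib_i^2/\omega_i^2+2\xi^\top R\xi.$$
This bounds $\mathbb E\sum_ie_i^2$. The same bound at $N+1$, with (15), bounds $\mathbb E\|e\|_m^2$.

(ii) Add two points $x,z$. Let $D=r_xr_z-G_{xz}^2$, which is at least $\omega_x\omega_z$. The Woodbury formula gives
$$G_{xz}^+=\frac{\omega_x\omega_zG_{xz}}D,\qquad a_x:=\frac{\omega_x}{\omega_x-G_{xx}^+}=\frac{r_x}{\omega_x}-\frac{G_{xz}^2}{\omega_xr_z}.$$
The number $a_x$ is $O(1)$, and it depends only on $x$ and the enlarged sample. With (15),
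$$G_{xz}=a_xa_zG_{xz}^++O(|G_{xz}^+|^3),\qquad e_x=a_xe_x^++O\big(|G_{xz}^+|(|e_x^+|+|e_z^+|)\big).\tag{17}$$
By exchangeability, the expectation in (ii) equals $\frac{n^2}{(n+1)(n+2)}$ times
$$\mathbb E\sum_{i\ne j}\Big[(c_ia_i^2e_i)\,G_{ij}\,(c_ja_j^2e_j)+O\big(G_{ij}^2(e_i^2+e_j^2)\big)\Big],$$
computed with $n+2$ samples. Since $[G_{ij}]$ has norm at most one, this is $O(\mathbb E\sum_ie_i^2)$. Now use (i).

(iii) Take $e=u^\top R\xi$. In the same way, (17) gives
$$\mathbb E\|e\|_m^4\lesssim\mathbb E\sum_{i\ne j}\big[e_i^2e_j^2+G_{ij}^2(e_i^4+e_j^4)\big]\lesssim\mathbb E\Big(\sum_ie_i^2\Big)^2\le\mathbb E(\xi^\top R_{N+2}\xi)^2,$$
where the sums use $N+2$ samples. Conclude with $R_{N+2}\preceq R_N$ and (16). $\square$

Let $N\in\{n-1,n\}$. The Efron–Stein inequality, Lemma 2(ii) and Lemma 3(iii) give
$$\operatorname{Var}(\xi^\top R_N\xi)\lesssim\mathbb E\int(u^\top R_{N-1}\xi)^4dm\lesssim\eta\,\mathbb E(\xi^\top R_{N-1}\xi)^2\lesssim\eta\,\mathbb E(\xi^\top R_N\xi)^2 .$$
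The last step holds because adding $z$ increases $R^{-1}$ by at most the factor $r_z/\omega_z\lesssim1$. Since $\eta$ is small, the variance can be absorbed on the left. Lemma 3(i) then yields
$$\operatorname{Var}(\xi^\top R_N\xi)\lesssim\eta|\xi|^4.\tag{18}$$

### F.3 The Expected Minimum

Let $N=n$, and mark quantities built from the first $n-1$ points by $-$. The normal equations give
$$h=\sum_i\frac{u_ie_i}{\omega_i}-\int p\,ue\,dm,\qquad\mathcal J_\zeta^*=\sum_i\frac{b_ie_i}{\omega_i}-\int p\,be\,dm .$$
By (15) and exchangeability,
$$\mathbb Eh=\int u\,t\,dm,\qquad\mathbb E\mathcal J_\zeta^*=\int b\,t\,dm,\qquad t_z=\mathbb E[e_z^-/r_z^-]-p_z\mathbb Ee_z.\tag{19}$$
Put $\theta_z=\mathbb E[1/r_z^-]-p_z$. Then
$$t_z-\theta_z\mathbb Ee_z=\operatorname{Cov}(e_z^-,1/r_z^-)+\mathbb E[1/r_z^-]\,\mathbb E[e_z^--e_z].$$
By (18) and Lemma 3(i), the covariance has $L^2(m)$ norm $O(\sqrt\eta\|b\|_m)$. For the other term, $e_z^--e_z=G^-_{zx_n}e_n/\omega_n$. Lemma 3(i) gives $\mathbb Ee_n^2\lesssim\|b\|_m^2/n$ and $\mathbb E\|G^-_{\cdot x_n}\|_m^2\lesssim1$. By Cauchy–Schwarz,
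$$\|t-\theta\,\mathbb Ee\|_m\lesssim\sqrt\eta\,\|b\|_m.\tag{20}$$
Also $\mathb{E}$-differences between the two sample sizes are small: $\mathbb E(r_x^--r_x)\lesssim1/n$, by Lemma 3(i). With (18), this gives
$$1+\theta_x-\zeta c_x=\frac1{\omega_x+u_x^\top(\mathbb ER)u_x}+O(\sqrt\eta).\tag{21}$$

We first show that $\theta$ is small. Let $\Theta=\int\theta\,uu^\top dm$. Since $1+\theta\gtrsim1$, the operator $I+\Theta=\bar C+\int(1+\theta)uu^\top dm$ has an inverse of norm $O(1)$. Taking $b=u^\top\xi$ in (19) and (20) gives
$$\|\mathbb ER-(I+\Theta)^{-1}\|\lesssim\sqrt\eta.\tag{22}$$
Thus
$$1+\theta_x=\frac1{w_x+u_x^\top(I+\Theta)^{-1}u_x}+O(\zeta+\sqrt\eta).$$
If $a=\sup\theta>0$, then $I+\Theta\preceq(1+a)I$, and the fraction is at most $(1+a)/(1+a/\Lambda)$. If $a=\inf\theta<0$, both inequalities reverse. In either case,
$$\frac{(1+a)|a|}{\Lambda+a}\lesssim\zeta+\sqrt\eta.$$
Since $1+a\gtrsim1$, we conclude that $\sup|\theta|\lesssim\zeta+\sqrt\eta$.

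Now (19) and (20) give $\|\mathbb Ee-b\|_m\lesssim(\zeta+\sqrt\eta)\|b\|_m$, and then
$$\mathbb E\mathcal J_\zeta^*=\int\theta\,b^2\,dm+O\big((\zeta^2+\sqrt\eta)\|b\|_m^2\big).\tag{23}$$
With $b=\rho(x,\cdot)$, this reads $u_x^\top(\mathbb ER)u_x=1-w_x-(M\theta)(x)+O(\zeta^2+\sqrt\eta)$. Substituting in (21),
$$\theta=M\theta+\zeta(c+c')+O(\zeta^2+\sqrt\eta)$$
uniformly on $\mathcal X$. Solve for $\theta$, insert the result in (23), and use the symmetry of $M$:
$$\mathbb E\mathcal J_\zeta^*=\zeta\int(c+c')\,(I-M)^{-1}b^2\,dm+O\big((\zeta^2+\sqrt\eta)\|b\|_m^2\big).\tag{24}$$

### F.4 From the Minimum to the Error

From here on, $h,e,R$ refer to $\zeta=0$. We have $\mathcal J_\zeta=\mathcal J_0+\zeta\mathcal P$, with the convex function
$$\mathcal P=\int c\,e^2\,dm+\sum_ic_i'e_i^2/w_i^2 .$$
Its gradient at $h$ is $-2v$, where $v=\int c\,e\,u\,dm+\sum_ic_i'e_iu_i/w_i^2$. Bounding $\mathcal P$ below by its tangent gives
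$$\zeta\mathcal P(h)-\zeta^2v^\top Rv\le\mathcal J_\zeta^*-\mathcal J_0^*\le\zeta\mathcal P(h).$$
By Lemma 3(i) and (ii), $\mathbb E\,v^\top Rv\lesssim\|b\|_m^2$. Apply (24) at $\zeta=0$ and at $\zeta=\eta^{1/4}$:
$$\mathbb E\,\mathcal P(h)=\int(c+c')\,(I-M)^{-1}b^2\,dm+O\big(\eta^{1/4}\|b\|_m^2\big).\tag{25}$$

The mean squared error at $x$ is the sum of a noiseless part and a noise part:
$$\mathbb E(f(x)-\hat f_n(x))^2=\bar S(x)\,\mathbb Ee_x^2+\bar S(x)\,\frac{\tau^2}\lambda\,\mathbb E\sum_i\frac{G_{xi}^2}{w_i}.$$

For the noise part, use (25) with $b=\rho(x,\cdot)$, $c=0$ and $c'=w$:
$$\mathbb E\sum_i\frac{G_{xi}^2}{w_i}=\big((I-M)^{-1}Mw\big)(x)+O\big(\eta^{1/4}(M1)(x)\big).\tag{26}$$
The main term is at least $(M1)(x)/\Lambda$, so the relative error is $O(\eta^{1/4})$.

For the noiseless part, use (25) with $b$ as in (5) and $c'=0$. Take $c$ to be the indicator of the set where $\mathbb Ee^2>(I-M)^{-1}b^2$, and then of its complement. This gives
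$$\int\big|\mathbb Ee^2-(I-M)^{-1}b^2\big|\,dm\lesssim\eta^{1/4}\|b\|_m^2 .$$
Since $1\le\bar S/\lambda\le\Lambda$, comparison with (5) proves part (b).

For part (a), combine (18), (22) and $\sup|\theta|\lesssim\sqrt\eta$. By polarization,
$$\mathbb E\big(\xi'^\top(R-I)\xi\big)^2\lesssim\eta\,|\xi|^2|\xi'|^2.$$
With $\xi=\xi'=u_x$ this is the claim about $\sigma_n^2$, because $\bar\sigma^2(x)=\bar S(x)|u_x|^2$.

If $\|f\|_{\mathcal H}\le B$, then $f-\bar f=\bar Cf$. So $b=u^\top\xi$, where $\xi=\bar C^{1/2}f$ has norm at most $B$. Hence $|\mathbb Ee_x^2-b_x^2|\lesssim\sqrt\eta\,B^2|u_x|^2$. By Lemma 2(ii),
$$0\le\big((I-M)^{-1}b^2\big)(x)-b_x^2\le\Lambda\,\|\rho(x,\cdot)^2\|_m\,\|b^2\|_m\lesssim\eta\,B^2|u_x|^2 .$$
Adding (26), and using $(M1)(x)\le|u_x|^2$, proves part (a). $\square$

## Appendix G: Proof of Corollary 1

Statements 1 and 4 are equivalent by Theorem 2. Statement 2 implies statement 3.

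**1 implies 2.** By exchangeability,
$$\mathbb E\operatorname{tr}\big[\mathbf K_{N+1}(\mathbf K_{N+1}+\lambda I)^{-1}\big]=(N+1)\big(1-\mathbb E[\lambda/S_N(x)]\big).$$
The left side is nondecreasing in $N$. So, for $N\le N'$,
$$\mathbb E\big[\lambda/S_{N'}(x)-\lambda/S_N(x)\big]\le\frac{N'-N}{N'+1}.$$
Apply Theorem 3(b) with $\delta\to0$, and let $N,N'$ be its two sample sizes. We have $S_{N'}\le S_n\le S_N$, and $\lambda/S$ lies in $[1/\Lambda,1]$. So the display shows that $S_N/S_{N'}\to1$ in probability. The two inequalities of Theorem 3 now give $S_n/\bar S\to1$.

**3 implies 1.** Let $r_x=S_n(x)/\bar S(x)$. It is bounded, so statement 3 implies $\int\operatorname{Var}r_x\,d\mu\to0$.

By (6), the conditional expectation of $r_x$ given $x_n=z$ is a constant minus
$$g_x(z)=\mathbb E\big[(G_{xz}^-)^2/r_z^-\big].$$
The centered projections of $r_x$ on the $n$ independent inputs are orthogonal, so
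$$\operatorname{Var}r_x\ge\int g_x^2\,dm-\frac1n\Big(\int g_x\,dm\Big)^2 .$$
The last term is at most $\Lambda^C/n$, by Lemma 3(i).

Operator convexity of the inverse gives $\mathbb ER^-\succeq(\bar C+\Lambda P)^{-1}\succeq I/\Lambda$. Also $g_x(z)\ge(u_x^\top(\mathbb ER^-)u_z)^2/\Lambda$. Lemma 2(i) now yields
$$\int\operatorname{Var}r_x\,d\mu(x)\ge\Lambda^{-6}\chi-\Lambda^C/n .$$
Hence $\chi\to0$. $\square$
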